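\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\pe}{p_{\mathrm{E}}}
\newcommand{\px}{p_{\mathrm{E,X}}}

\begin{document}

\title{A Short Proof of the Optimal GMD Decoding Thresholds in the
Exponential Error/Erasure Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Generalized Minimum Distance decoding of a concatenated code with
$z$ erasure thresholds and an outer decoder for which one error costs as much as
$\frac{\ell+1}{\ell}$ erasures. Senger, Sidorenko, Bossert, and Zyablov studied
the thresholds that minimize an approximation of the residual codeword error
probability, assuming independent inner decisions whose error and erasure
probabilities obey exponential laws. Under the same assumptions, we give a short,
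self-contained proof that the minimizer is unique and that its $k$th threshold is
proportional to $1+2(\ell+\dots+\ell^{k-1})$. The proof consists of a telescoping
product, one family of failure events, and an induction. It also shows that these
thresholds maximize the exponent of the exact error probability in this model,
as both code lengths grow at a fixed relative outer distance. The formula printed
in the 2010 paper of these authors is incorrect. The one proved here is, up to a
misprint, that of their 2011 sequel.
\end{abstract}

\section{Introduction}\label{sec:intro}

Forney's \emph{Generalized Minimum Distance (GMD)} decoding
\cite{forney66a, forney66b} lets an algebraic decoder profit from reliability
information. The decoder is run several times, and more of the doubtful symbols
are erased in each run. In a concatenated code, the reliabilities come from the
inner decoder, which together with the physical channel forms a \emph{super
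channel} for the outer code. If trial $k$ erases the symbols whose reliability is
below $T_k$, the design problem is where to put the thresholds $T_1,\dots,T_z$.

Threshold erasing is due to Blokh and Zyablov \cite{bz}. One possible goal is a
large guaranteed decoding radius; see \cite{bz, weber, ssbz10a}. Another is a
small residual codeword error probability $P_e$. Blokh and Zyablov pursued it for
inner \emph{Maximum Likelihood (ML)} and outer \emph{Bounded Minimum Distance
(BMD)} decoding. Senger, Sidorenko, Bossert, and Zyablov \cite{ssbz10}, continuing
\cite{ssz09}, allowed an outer \emph{$\frac{\ell+1}{\ell}$-extended Bounded
Distance} decoder. Their main theorem \cite[Theorem~2]{ssbz10} is a formula for
the optimal thresholds. They later admitted every error/erasure tradeoff in
$(1,2]$ \cite{ssbz11}; see also \cite{thesis}.

The derivation in \cite{ssbz10}, on which \cite{ssbz11} relies, writes $P_e$ as a
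multinomial sum, replaces its inequality constraints by equalities, and
approximates the sum by the value of a linear program. The probabilities in this
program are then estimated with spherical approximations of the inner Voronoi
cells. Finally, a second-order recurrence with coupled boundary conditions is
solved, with $\ell=1$ as a separate case.

Our proof needs none of these steps. We work directly with the error and
error-or-erasure probabilities of the single trials. A telescoping product bounds
$P_e$ from above, and explicit failure events bound it from below. One induction
then yields the thresholds, their optimality, and their uniqueness, for all real
$\ell\geq1$ at once. Two ideas are borrowed. The product is a multiplicative form
of Forney's convex combination of the decoding trials \cite{forney66a}, and the
failure events correspond to the vertices of the linear programs in
\cite{ssz09, ssbz10}. No result of these papers is used in the proofs.

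The statement needs two comments. First, as in \cite{ssbz10}, it concerns a super
channel with the exponential laws (\ref{eqn:model}) below. We prove that the
thresholds exactly minimize the approximation of $P_e$ used there, and that they
maximize the asymptotic exponent of $P_e$ itself. We do not claim that they
minimize $P_e$ at given finite lengths. Second, the formula printed in
\cite[Theorem~2]{ssbz10} is false, and we give a counterexample. We prove the
theorem with the correct formula, which appears, up to a misprint, in
\cite{ssbz11}.

Section~\ref{sec:gmd} describes the decoder. Section~\ref{sec:bounds} bounds $P_e$
for any memoryless super channel, and Section~\ref{sec:model} inserts the
exponential laws. Section~\ref{sec:opt} proves the main theorem and compares it
with the published formulas. Section~\ref{sec:concl} concludes.

\section{Threshold Decoding of Concatenated Codes}\label{sec:gmd}

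Let the inner code have length $n$, and let the outer code have length $N$ and
minimum distance $d$, $2\leq d\leq N$. For each outer position, the inner decoder
delivers a symbol, which is \emph{correct} or \emph{wrong}, and a real reliability
$v$. We assume that the super channel is memoryless, i.e. that the $N$ pairs
(correctness, reliability) are independent and identically distributed. In
\cite{ssbz10}, the symbol is the ML decision on a binary symmetric channel, and
$\exp(nv)$ is its likelihood divided by the sum of the likelihoods of all other
inner codewords.

Fix $z\geq1$ and a threshold set $\TT=(T_1,\dots,T_z)$ with
$T_1\leq\dots\leq T_z$. Trial $k$ erases the symbols with $v<T_k$ and keeps the
others. Fix a real $\ell\geq1$ and put $\lambda:=\frac{\ell+1}{\ell}$. A trial
with $\varepsilon$ wrong kept symbols and $\tau$ erasures \emph{succeeds} if
\begin{equation}\label{eqn:success}
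  \lambda\varepsilon+\tau\leq d-1,
\end{equation}
and \emph{fails} otherwise. As in \cite{ssbz10}, $P_e$ is the probability that all
$z$ trials fail.

We call the left side of (\ref{eqn:success}) the \emph{cost} of the trial. A
symbol contributes $1$ if it is erased, $\lambda$ if it is kept and wrong, and $0$
if it is kept and correct. Once erased, a symbol stays erased in all later trials.
Hence its \emph{cost vector} $c=(c_1,\dots,c_z)$ is one of the $2z+1$ vectors
\begin{align}
  &(\underbrace{0,\dots,0}_{k},1,\dots,1), && 0\leq k\leq z,\label{eqn:typeA}\\
  &(\underbrace{\lambda,\dots,\lambda}_{k},1,\dots,1), && 1\leq k\leq z.
  \label{eqn:typeB}
\end{align}

\section{Upper and Lower Bounds}\label{sec:bounds}

The error and error-or-erasure probabilities of a symbol at threshold $T$ are
\begin{align*}
  \pe(T)&:=\Pr(\text{wrong and } v\geq T),\\
  \px(T)&:=\Pr(\text{wrong or } v<T).
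\end{align*}
Write $p_k:=\pe(T_k)$ and $q_k:=\px(T_k)$ for $1\leq k\leq z$, and put
$q_{z+1}:=1$. The underlying events are nested, so
\begin{equation*}
  p_z\leq\dots\leq p_1\leq q_1\leq\dots\leq q_{z+1}=1.
\end{equation*}
The size of $P_e$ is governed by the number
\begin{equation}\label{eqn:Q}
  Q:=\max\Big\{q_1,\ \max_{1\leq k\leq z}
  \big(p_k^\ell\,q_{k+1}\big)^{\frac{1}{\ell+1}}\Big\}.
\end{equation}

\begin{theorem}\label{thm:bounds}
For every memoryless super channel and every threshold set,
\begin{equation*}
  p_z\,Q^{d}\leq P_e\leq(2z+1)^N\,Q^{d-1}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
If $Q=0$, then $q_1=0$ and $P_e=0$. So let $Q>0$.

\emph{Upper bound.} Put $y_k:=\max\{Q,q_k\}$. Then
$Q=y_1\leq\dots\leq y_{z+1}=1$. Moreover, $p_k^\ell\,y_{k+1}\leq Q^{\ell+1}$: this
follows from (\ref{eqn:Q}) if $y_{k+1}=q_{k+1}$, and from $p_k\leq q_1\leq Q$ if
$y_{k+1}=Q$. We claim that every cost vector $c$ satisfies
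\begin{equation}\label{eqn:key}
  \Pr(c)\leq\prod_{i=1}^{z}\Big(\frac{y_i}{y_{i+1}}\Big)^{c_i}.
\end{equation}
For (\ref{eqn:typeA}), the product telescopes to $y_{k+1}\geq q_{k+1}$. Here
$\Pr(c)\leq q_{k+1}$, because either $k=z$ or the symbol is erased in trial $k+1$.
For (\ref{eqn:typeB}), the product telescopes to
\begin{equation*}
  \Big(\frac{Q}{y_{k+1}}\Big)^{\lambda}y_{k+1}
  =\Big(\frac{Q^{\ell+1}}{y_{k+1}}\Big)^{1/\ell}\geq p_k.
\end{equation*}
Here $\Pr(c)\leq p_k$, because the symbol is wrong and kept in trial $k$. This
proves (\ref{eqn:key}).

Now take a sequence of $N$ cost vectors for which all trials fail, so that the
cost $C_i$ of each trial $i$ exceeds $d-1$. Multiplying (\ref{eqn:key}) over the
$N$ positions shows that its probability is at most
\begin{equation*}
  \prod_{i=1}^{z}\Big(\frac{y_i}{y_{i+1}}\Big)^{C_i}
  \leq\prod_{i=1}^{z}\Big(\frac{y_i}{y_{i+1}}\Big)^{d-1}=Q^{d-1}.
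\end{equation*}
There are at most $(2z+1)^N$ such sequences.

\emph{Lower bound.} If each of the first $d$ symbols is wrong or has $v<T_1$, then
every trial costs at least $d$. Thus $P_e\geq q_1^d$.

Next, let $1\leq k\leq z$ and $m:=\lceil d/\lambda\rceil\leq d$. Suppose that the
first $m$ symbols are wrong and have $v\geq T_k$. If $k<z$, suppose also that each
of the next $d-m$ symbols is wrong or has $v<T_{k+1}$. Then trials $1,\dots,k$
cost at least $\lambda m\geq d$. In any later trial, each of the first $d$ symbols
costs at least $1$. So all trials fail. Since $m\leq\frac{\ell d}{\ell+1}+1$ and
$d-m\leq\frac{d}{\ell+1}$, we get
\begin{equation*}
  P_e\geq p_k^{m}\,q_{k+1}^{d-m}
  \geq p_z\big(p_k^\ell\,q_{k+1}\big)^{\frac{d}{\ell+1}}.
\end{equation*}
The largest of these $z+1$ bounds is at least $p_zQ^d$.
\end{IEEEproof}

\section{The Exponential Error/Erasure Model}\label{sec:model}

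From now on, the super channel is the one of \cite[(11), (12)]{ssbz10}:
\begin{equation}\label{eqn:model}
\begin{aligned}
  \pe(T)&=\exp\big(-n(E+sT)\big),\\
  \px(T)&=\exp\big(-n(E-sT)\big),
\end{aligned}
\end{equation}
for $0\leq T\leq E/s$. There, $E$ is Gallager's exponent at the inner rate
\cite{gallager}, and $0<s\leq\frac12$ is its optimization parameter. We only need
$E,s>0$. These laws are modeled on Forney's bounds for decoding with erasures
\cite{forney68}. They are a hypothesis on the super channel, and we do not assert
that they are exact for a particular inner code.

All thresholds are taken in $[0,E/s]$. Nothing is lost by this. A negative
threshold acts like $0$, since $\Pr(v<0)=\px(0)-\pe(0)=0$. A trial with
$T\geq E/s$ fails almost surely, since $\px(E/s)=1$.

Put $T_{z+1}:=E/s$, so that $q_{z+1}=\px(T_{z+1})$. Then (\ref{eqn:Q}) becomes
$Q=\exp(-n(E-s\theta))$, where
\begin{equation}\label{eqn:theta}
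  \theta:=\max\Big\{T_1,\ \max_{1\leq k\leq z}
  \frac{T_{k+1}-\ell\,T_k}{\ell+1}\Big\}.
\end{equation}
As $p_z\geq\exp(-2nE)$ and $Q\geq\exp(-nE)$, Theorem~\ref{thm:bounds} gives
\begin{equation}\label{eqn:finite}
  \Big|-\frac{\ln P_e}{nd}-(E-s\theta)\Big|
  \leq\frac{2E}{d}+\frac{N\ln(2z+1)}{nd}.
\end{equation}
Keep $E,s,\ell,z$ fixed, and let $n,d\to\infty$ with $N/d$ bounded. Then
$-\ln(P_e)/(nd)$ tends to $E-s\theta$, uniformly in $\TT$. We call this limit the
\emph{error exponent} of $\TT$.

The approximation of $P_e$ that is minimized in \cite{ssbz10}, namely its
expression (9) with the values from its Lemma~1, is exactly $Q^{d-1}$. So
minimizing that approximation, for any $n$ and $d$, is equivalent to maximizing
the error exponent. Both amount to minimizing $\theta$, and we call a threshold
set \emph{optimal} if it does so.

\section{Optimal Thresholds and Their Error Exponent}\label{sec:opt}

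Define $a_1:=1$ and $a_{k+1}:=\ell a_k+\ell+1$, that is,
\begin{equation*}
  a_k=1+2\big(\ell+\ell^2+\dots+\ell^{k-1}\big).
\end{equation*}

\begin{theorem}\label{thm:main}
Let the super channel be memoryless and satisfy (\ref{eqn:model}). For every
$z\geq1$ and every real $\ell\geq1$, there is exactly one optimal threshold set,
namely
\begin{equation}\label{eqn:opt}
  T_k=\frac{E}{s}\cdot\frac{a_k}{a_{z+1}},\qquad k=1,\dots,z.
\end{equation}
Its error exponent is $E\,(1-1/a_{z+1})$.
\end{theorem}

\begin{IEEEproof}
By (\ref{eqn:theta}), every threshold set satisfies
\begin{equation*}
  T_1\leq\theta\quad\text{and}\quad T_{k+1}\leq\ell\,T_k+(\ell+1)\theta.
\end{equation*}
By induction, $T_k\leq a_k\theta$ for $k=1,\dots,z+1$, and strict inequality at
one index implies strict inequality at all later ones. The case $k=z+1$ says that
$\theta\geq\theta^*:=E/(s\,a_{z+1})$, and equality forces $T_k=a_k\theta^*$ for
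all $k$. Conversely, these values form an increasing sequence in $[0,E/s]$ and
make every term in (\ref{eqn:theta}) equal to $\theta^*$.
\end{IEEEproof}

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main}, the optimal thresholds for
$\ell>1$ are
\begin{equation}\label{eqn:closed}
  T_k=\frac{E}{s}\cdot\frac{2\ell^k-\ell-1}{2\ell^{z+1}-\ell-1},
\end{equation}
and for $\ell=1$ they are $T_k=\frac{E}{s}\cdot\frac{2k-1}{2z+1}$. The optimal
error exponent increases strictly with $z$ and with $\ell$. It equals
$\frac{2\ell}{2\ell+1}E$ for $z=1$ and tends to $E$ as $z\to\infty$.
\end{corollary}

\begin{IEEEproof}
We have $a_k=(2\ell^k-\ell-1)/(\ell-1)$ for $\ell>1$ and $a_k=2k-1$ for $\ell=1$.
The number $a_{z+1}\geq2z+1$ increases strictly with $z$ and $\ell$, and
$a_2=2\ell+1$.
\end{IEEEproof}

For $\ell=1$, these are the thresholds of Blokh and Zyablov, as quoted in
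\cite{ssbz10}. For $\ell=1/(\lambda-1)>1$, the exponent agrees with
\cite[Theorem~3]{ssbz11}. The thresholds agree with \cite[Theorem~2]{ssbz11} if
the power $z-1$ in the denominator of its formula (5) is read as $z$, the power
that appears in its Theorem~3. (Formula numbers refer to the arXiv versions.)

In contrast, \cite[(20)]{ssbz10} gives the $k$th threshold as
\begin{equation*}
  -\frac{E}{s}\cdot
  \frac{\ell^z(\ell^2+1)-2\ell^k(\ell^2+\ell-1)+\ell^3+\ell^2}
       {\ell^z(\ell^2+1)+\ell^3-\ell^2-2\ell}.
\end{equation*}
For $\ell=3$ and $z=1$, this is $T_1=0$. By (\ref{eqn:theta}), its error exponent
is $\frac34E$, while $T_1=E/(7s)$ achieves $\frac67E$. Hence the printed formula
is not optimal under the criterion of \cite{ssbz10} itself. For $\ell=z=2$, it
gives $(-\frac35,\frac25)\frac Es$ in place of $(\frac1{13},\frac5{13})\frac Es$.

One source of the discrepancy is \cite[(18)]{ssbz10}. Condition (7) and Lemma~1 of
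that paper give $T_2=(2\ell+1)T_1$, in agreement with (\ref{eqn:opt}), but its
equation (18) has this form only for $\ell=1$. The limiting exponent
$2\ell^2E/(\ell^2+1)$ in \cite[(23)]{ssbz10} must likewise be replaced by $E$. No
larger value is possible, because the first $d$ symbols are all wrong with
probability $\exp(-ndE)$, and then every trial fails.

\section{Conclusions}\label{sec:concl}

For any memoryless super channel, the error probability of threshold decoding
lies between $p_zQ^d$ and $(2z+1)^NQ^{d-1}$. Under the exponential laws
(\ref{eqn:model}), a single induction minimizes $Q$ and gives the thresholds
(\ref{eqn:opt}). The explicit estimate (\ref{eqn:finite}) takes the place of the
earlier approximations of $P_e$.

The outer code enters only through (\ref{eqn:success}). The proof therefore also
covers the decoders of \cite[Section~III]{ssbz11}, which have a constant tradeoff
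$1<\lambda\leq2$ and correct up to $\delta$ erasures: take $\ell=1/(\lambda-1)$
and $d=\delta+1$. For an inner code that does not obey (\ref{eqn:model}),
Theorem~\ref{thm:bounds} still applies with the true functions $\pe$ and $\px$,
although the thresholds that minimize $Q$ may then differ from (\ref{eqn:opt}).

\end{document}
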